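# RECOURSE RATES FROM A SINGLE BALL: A SHORT PROOF OF THE SHARP COST BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimum recourse cost is the distance from an unfavorable query to the nearest admissible favorable point. Anonymous (2027) proved that, in smooth binary regression, this cost can be estimated uniformly over queries at rate $(\log n/n)^{\beta/(2\beta+d)}$. They also showed that the rate is sharp under full actions and under a binding box, using two constructions that occupy about fifteen pages. We give a short, self-contained proof of the whole theorem, with the same estimator, transfer constant, and range $d\ge2$, $\beta\ge2$. Both lower bounds come from one quadratic score. Coordinatewise monotonicity verifies the action geometry, one exchange direction shows that the box binds, and a second-moment test removes the need to compare alternatives with one another. The same score and test also yield the separation between cost estimation and optimal-action recovery.

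## 1 INTRODUCTION

Algorithmic recourse seeks the cheapest admissible change that reverses an unfavorable prediction (Wachter et al., 2018; Ustun et al., 2019). When the predictor is fitted to data, the cost of that change is itself an estimate. The paper *Learning Recourse from Data* (Anonymous, 2027; henceforth LRD) determines how accurate this estimate can be. Its main rate theorem, Theorem 4, consists of a plug-in upper bound and two matching lower bounds. We know of no other proof of this theorem.

Most of the work in LRD goes into the lower bounds. It rounds a polytope to obtain a boundary with a flat patch, extends the signed distance to a score, and follows each perturbation through an atlas. Fano's inequality then requires every pair of alternatives to be separated.

Three observations make this work unnecessary. **First**, an estimation lower bound only requires each alternative to be far from the *baseline*. A bump placed at a baseline optimizer achieves this for any convex action set. The flat patch is therefore not needed, and a ball will do. **Second**, if a box lies entirely below the center of the ball in every coordinate, the score increases in every coordinate on the box. The boundary–action conditions follow by walking toward a corner. **Third**, near that corner one fixed direction raises the score and lowers the cost. Only one face can block this direction, so that face binds. The constrained optimizer never has to be computed.

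**Contributions.** We simplify each part of the proof.

- *One construction for both lower bounds.* An explicit quadratic replaces the two rounded polytopes. One small amplitude replaces the lists of perturbation budgets. No atlas, optimizer perturbation bound, or pairwise separation is needed.
- *One concentration lemma for the upper bound.* A scalar inequality on one grid replaces a matrix Chernoff bound and separate net arguments for the Gram matrix, local mass, and noise.
- *The separation theorem as a by-product.* Translating the ball gives Theorem 6 of LRD without a further geometric construction.

The statements are those of LRD; our contribution is the proof. Beyond calculus, it uses Bernstein's inequality and the existence of Lagrange multipliers in convex programming. No result of LRD is assumed.

## 2 RELATED WORK

**Recourse from data.** We retain several ideas from LRD. Appendix B is its transfer argument, with the two directions merged. From its lower bounds we keep the bump scaling, a favorable region that cuts off a box corner, and an extra query whose box contains the boundary. LRD uses an exchange direction in its equation (D.16) to show that deleting a face improves the baseline. Here such a direction proves every binding assertion for every alternative. The tie-breaking mechanism in Section 5 is also due to LRD.

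**Uniform and level-set estimation.** The rate is the classical sup-norm regression rate (Stone, 1982). Singh & Khim (2021) give a version for Bernoulli responses, and Tsybakov (1997) and Singh et al. (2009) treat level sets in Hausdorff distance. Our local-polynomial analysis uses the standard decomposition into Gram matrix, bias, and noise, as in Audibert & Tsybakov (2007).

**Testing against mixtures.** Comparing a null with an average of disjoint bumps is a classical method in nonparametric testing (Ingster, 1993); see also Hoffmann & Nickl (2011). Its use for estimation is Le Cam's method (Tsybakov, 2009, Chapter 2). Lemma D.4 proves the case we need.

**Reach and error bounds.** Our proof of tube injectivity is the elementary argument behind the reach criterion of Federer (1959, Theorem 4.18). Platt & Sánchez Galán (2025) give related gradient–Hessian bounds. Bumped spheres appear in the lower bounds of Aamari et al. (2019). Correcting a point by moving toward a strictly feasible one is a standard device (Robinson, 1975).

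## 3 STATISTICAL FORMULATION

**Data and targets.** Write $|\cdot|$ for the Euclidean norm and let $\mathcal X=[0,1]^d$. The sample consists of $n$ independent pairs with $X_i\sim\mu$ and $\Pr(Y_i=1\mid X_i)=\eta(X_i)$, where $\eta=1/2+g$. Given a known convex template $K$ and a query $x$ in a fixed compact set $Q$, put

$$A_K(x)=(x+K)\cap\mathcal X,\qquad C_{g,K}(x)=A_K(x)\cap\{g\ge0\},\qquad \rho_{g,K}(x)=\operatorname{dist}(x,C_{g,K}(x)).$$

The set of nearest points is $\Pi_{g,K}(x)$. The template $K_{\rm full}=[-1,1]^d$ gives $A_K(x)=\mathcal X$.

**Losses and class.** With $d_H$ the Hausdorff distance, the losses are

$$L_\rho(\widetilde\rho,\rho)=\sup_{x\in Q}|\widetilde\rho(x)-\rho(x)|,\qquad L_\Pi(\widetilde\Pi,\Pi)=\sup_{x\in Q}d_H(\widetilde\Pi(x),\Pi(x)).$$

The class $\Theta_{\rm val}(\beta;Q)$ contains the mechanisms $\theta=(K,\mu,g)$ that satisfy Assumptions A.1–A.4 with common constants. As in LRD, the upper bound allows any constants, while each lower-bound construction chooses its constants independently of $n$. Minimax infima range over all estimators with measurable loss that know $(Q,K)$.

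**Plug-in estimation.** Let $\widehat g_n$ be the local-polynomial estimator of LRD, restated in Appendix C.1 along with $C_e$ and $n_{\rm val}(\delta)$. Set $\widehat\rho_n=\rho_{\widehat g_n,K}$, with value $\operatorname{diam}\mathcal X$ when the feasible set is empty. For fixed $C_0\ge e$, define

$$r_{n,\delta}=\left(\frac{\log(C_0n/\delta)}{n}\right)^{\beta/(2\beta+d)},\qquad r_n=\left(\frac{\log n}{n}\right)^{\beta/(2\beta+d)}.$$

## 4 ESTIMATING THE MINIMUM COST

### 4.1 From score error to cost error

The upper bound rests on a deterministic statement, Theorem 2 of LRD.

**Proposition 1 (Geometric transfer).** *Let $\theta\in\Theta_{\rm val}(\beta;Q)$, and let $\widetilde g$ be continuous with $\|\widetilde g-g\|_\infty\le\varepsilon\le\varepsilon_{\rm int}$, as defined in (A.1). For every $x\in Q$, the set $C_{\widetilde g,K}(x)$ is nonempty and*

$$|\rho_{\widetilde g,K}(x)-\rho_{g,K}(x)|\le d_H(C_{\widetilde g,K}(x),C_{g,K}(x))\le C_{\rm int}\varepsilon,\qquad C_{\rm int}=\frac{1+\kappa_{\rm cov}}a+\frac2{a\tau}.$$

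### 4.2 Matching rates with full and binding actions

The following is Theorem 4 of LRD.

**Theorem 2 (Sharp cost rates).** *Let $d\ge2$ and $\beta\ge2$.*

(i) Upper bound. *For every admissible $Q$, $\delta\in(0,1/2)$, and $n\ge n_{\rm val}(\delta)$,*

$$\sup_{\theta\in\Theta_{\rm val}(\beta;Q)}P_\theta^n\{L_\rho(\widehat\rho_n,\rho_{g,K})>C_{\rm int}C_er_{n,\delta}\}\le\delta.$$

(ii) Full actions. *There are a fixed query strip $Q_{\rm lb}$, a nonempty family $\Theta_{\rm bump}\subset\Theta_{\rm val}(\beta;Q_{\rm lb})$ with template $K_{\rm full}$, and $c>0$ such that, for all large $n$,*

$$\inf_{\widetilde\rho_n}\sup_{\theta\in\Theta_{\rm bump}}\mathbb E_\theta L_\rho(\widetilde\rho_n,\rho_{g,K})\ge c\,r_n.$$

(iii) Binding box. *The same lower bound holds for a fixed box $K_\square=[-r,r]^d$, a fixed compact $Q_\square$, and a nonempty family $\Theta^\square_{\rm bump}\subset\Theta_{\rm val}(\beta;Q_\square)$. At each of the hard queries that witness the bound:*

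- *the baseline and all alternatives have their optimizers on the upper $e_1$-face;*
- *the baseline multiplier of this face is at least a fixed positive constant;*
- *deleting this face changes the optimizer and strictly lowers the minimum cost.*

**Proof idea.** Take a quadratic score that is positive on a ball. A bump of width $h$ and height of order $h^\beta$, centered at an optimizer, lets the query stop a distance of order $h^\beta$ earlier. Moving the query along a segment gives $N\gtrsim1/h$ disjoint bumps. Their mixture cannot be reliably distinguished from the baseline while $\exp(nh^{2\beta+d})\ll N$. This determines the rate. Appendix D proves the lower bounds, and Appendix C proves the upper bound.

## 5 LIMITS OF OPTIMAL-ACTION RECOVERY

The same construction proves Theorem 6 of LRD.

**Theorem 3 (Separation of cost and optimal actions).** *There are a fixed $Q_{\rm sep}$ and a smooth family $\{g_t:0\le t\le t_0\}$, with uniform design and full actions, whose mechanisms lie in $\Theta_{\rm val}(\beta;Q_{\rm sep})$ and satisfy*

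$$\|g_t-g_0\|_\infty\le C_{\rm sep}t,\qquad L_\rho(\rho_{g_t,K},\rho_{g_0,K})\le t.$$

*The cost has a uniformly consistent estimator on this family. However, for every $n\ge1$ and every estimator $\widehat\Pi_n$ with nonempty compact values,*

$$\sup_{0\le t\le t_0}\mathbb E_tL_\Pi(\widehat\Pi_n,\Pi_{g_t,K})\ge1/80.$$

**Proof idea.** Make the exterior of the ball favorable and place the query at its center. The whole sphere is then optimal, but any small translation leaves a single optimizer. Appendix E gives the details.

## 6 CONCLUSION

One quadratic score supports both sharp cost lower bounds and the obstruction to optimal-action recovery. The main saving is that alternatives need only be separated from the baseline, which leaves the shape of the boundary free. The sharp rate for action location, left open in LRD, is not addressed here.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

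---

# APPENDIX

Appendix A restates the assumptions. The proofs follow in order of dependence.

| Result | Proof |
|---|---|
| Proposition 1 | Appendix B |
| Theorem 2(i) | Appendix C |
| Theorem 2(ii) and (iii) | Appendix D |
| Theorem 3 | Appendix E |

## A POPULATION ASSUMPTIONS

These are the conditions of LRD. Those involving $x$ hold for every $x\in Q$. With $k=\lceil\beta\rceil-1$, the Hölder ball $\Sigma_d(\beta,L)$ consists of the functions whose derivatives through order $k$ are bounded by $L$ and whose order-$k$ derivatives are $(\beta-k)$-Hölder with constant $L$.

**Assumption A.1 (Design and score).** The design has a density with $0<p_-\le p\le p_+$ almost everywhere on $\mathcal X$. The score satisfies $|g|\le1/2-q$ for some $q\in(0,1/2)$, belongs to $\Sigma_d(\beta,L)$, and has an $L_1$-Lipschitz gradient.

**Assumption A.2 (Actions and queries).** The template is compact and convex, with $B(0,r_K)\subset K\subset B(0,R_K)$. The set $Q\subset[s_Q,1-s_Q]^d$ is nonempty and compact. Moreover,

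$$g(x)\le-m_Q,\qquad \max_{A_K(x)}g\ge\kappa_{\rm feas},\qquad \underline\rho_Q\le\rho_{g,K}(x)\le\overline\rho_Q<\operatorname{diam}\mathcal X.$$

All these constants are positive.

**Assumption A.3 (Boundary).** On $V_K=\bigcup_{x\in Q}A_K(x)$, the zero set $B_g$ is a nonempty compact $C^1$ hypersurface with favorable unit normal $n_g$. The map $(b,t)\mapsto b+tn_g(b)$ is injective on $B_g\times[-r_0,r_0]$, and there

$$0<a\le\nabla g(b+tn_g(b))\cdot n_g(b)\le\bar a.$$

At points of $V_K$ outside the tube $|t|\le r_0/2$, we have $|g|\ge\gamma_0>0$.

**Assumption A.4 (Boundary–action intersection).** Write $A=A_K(x)$. There are $r_{\rm cov}\in(0,r_0/4]$, $\kappa_{\rm cov}\ge1$, $s_A>0$, and $\tau\in(0,1]$ with the following properties.

- *Coverage.* If $b\in B_g$ and $\operatorname{dist}(b,A)<r_{\rm cov}$, then $\operatorname{dist}(b,B_g\cap A)\le\kappa_{\rm cov}\operatorname{dist}(b,A)$.
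- *Radial crossing.* Each $c\in B_g\cap A$ has a unit vector $v_c$ with $c+[0,s_A]v_c\subset A$ and $n_g(c)\cdot v_c\ge\tau$.

The small-error threshold is

$$\varepsilon_{\rm int}=\min\left\{\frac{\gamma_0}2,\frac{ar_0}8,\frac{ar_{\rm cov}}8,\frac{\kappa_{\rm feas}}2,\frac{a\tau s_{\rm cross}}2\right\},\qquad s_{\rm cross}=\min\left\{s_A,\frac{r_0}2,\frac{a\tau}{2L_1}\right\}.\tag{A.1}$$

## B GEOMETRIC TRANSFER

*Proof of Proposition 1.* Fix $x$ and write $A=A_K(x)$. Both feasible sets contain $I=A\cap\{g\ge\varepsilon\}$ and are contained in $O=A\cap\{g\ge-\varepsilon\}$. The set $I$ is nonempty because $\varepsilon\le\kappa_{\rm feas}$. It therefore suffices to show that each $z\in O\setminus I$ lies within $C_{\rm int}\varepsilon$ of $I$.

Since $|g(z)|\le\varepsilon<\gamma_0$, we can write $z=b+tn_g(b)$ in the tube. The slope bound gives $|t|\le\varepsilon/a<r_{\rm cov}$. Coverage supplies $c\in B_g\cap A$ with $|z-c|\le(1+\kappa_{\rm cov})\varepsilon/a$.

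Put $s=2\varepsilon/(a\tau)\le s_{\rm cross}$. Then $c+sv_c\in A$. Because $\nabla g(c)$ is normal to $B_g$,

$$g(c+sv_c)\ge a\tau s-L_1s^2/2\ge a\tau s/2=\varepsilon.$$

Thus $c+sv_c\in I$, and this point is within $C_{\rm int}\varepsilon$ of $z$. The cost bound follows from the Hausdorff bound by the triangle inequality. ∎

## C THE STATISTICAL UPPER BOUND

### C.1 Estimator and sample sizes

Let $\ell=\lfloor\beta\rfloor$, and let $U(u)=(u^s)_{|s|\le\ell}$ be the vector of monomials of degree at most $\ell$. The kernel $\mathsf K\ge0$ is Lipschitz, supported in $[-1,1]^d$, and positive near zero. As in LRD, there is $\lambda_{\mathsf K}>0$ such that

$$\int_{(\mathcal X-z)/h}\mathsf K(u)U(u)U(u)^\top du\succeq\lambda_{\mathsf K}I\qquad(z\in\mathcal X,\ 0<h\le1).$$

Fix $c_h>0$ and put

$$\Lambda=\log(C_0n/\delta),\quad h=c_h(\Lambda/n)^{1/(2\beta+d)},\quad m=nh^d,\quad \omega=\sqrt{\Lambda/m},\quad u_i=(X_i-z)/h.$$

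The Gram matrix and the local least-squares coefficients are

$$G(z)=\frac1m\sum_i\mathsf K(u_i)U(u_i)U(u_i)^\top,\qquad \widehat\vartheta(z)=G(z)^{-1}\frac1m\sum_i\mathsf K(u_i)U(u_i)Y_i.$$

The estimate $\widehat g_n(z)$ is the intercept $\widehat\vartheta_0(z)$, clipped to $[q,1-q]$, minus $1/2$. If $G$ is singular anywhere, set $\widehat g_n\equiv0$. In either case $\widehat g_n$ is continuous.

Let $C_{\rm LP}$ and $C_{\rm Gram}$ be the constants of Proposition C.2, and put $C_e=C_{\rm LP}(c_h^\beta+c_h^{-d/2})$. Then $C_{\rm LP}(h^\beta+\omega)=C_er_{n,\delta}$. The threshold $n_{\rm val}(\delta)$ is the first integer from which onward

$$h\le\min\{1,r_0/8,s_Q/4\},\quad m\ge C_{\rm Gram}\log(2C_0n/\delta),\quad C_er_{n,\delta}\le\min\{\varepsilon_{\rm int},m_Q/2\}.\tag{C.1}$$

### C.2 A uniform score bound

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2). For independent centered variables with $|Z_i|\le D$ and $\sum_i\mathbb EZ_i^2\le V$, and for $y>0$, it gives

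$$\Pr\Big\{\Big|\sum_iZ_i\Big|\ge y\Big\}\le2\exp\left(-\frac{y^2}{2V+2Dy/3}\right).$$

**Lemma C.1 (Kernel averages).** *Let $\phi$ be Lipschitz and supported in $[-1,1]^d$. Let $W=W(X,Y)$ satisfy $|W|\le1$ and $p(X)\,\mathbb E[W^2\mid X]\le S$. Put $F(z)=m^{-1}\sum_iW_i\phi(u_i)$, and fix $J\ge1$. If $h\le1$ and $m\ge\Lambda$, then on an event of probability at least $1-\delta/J$,*

$$\sup_{z\in\mathcal X}|F(z)-\mathbb EF(z)|\le C(\phi,d,S,J)\,\omega.$$

*Proof.* The terms $W_i\phi(u_i)$ are bounded, and their variances sum to at most $Sm\int\phi^2$. Since $\sqrt{m\Lambda}\le m$, Bernstein's inequality gives, for fixed $z$ and $t\ge1$,

$$\Pr\{|F(z)-\mathbb EF(z)|>t\omega\}\le2e^{-ct\Lambda},\qquad c=c(\phi,S)>0.$$

Take a union bound over the $(n^3+1)^d$ points of the grid of spacing $n^{-3}$. Because $e^{-\Lambda}\le\delta/(en)$, a sufficiently large constant $t$ makes the total probability at most $\delta/J$.

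Both $F$ and $\mathbb EF$ have Lipschitz constant at most $\operatorname{Lip}(\phi)h^{-d-1}\le\operatorname{Lip}(\phi)n^2$, since $nh^d\ge1$. Passing from the grid to $\mathcal X$ therefore adds $O(1/n)$, and $1/n\le\omega$. ∎

**Proposition C.2 (Score band).** *There are constants $C_{\rm Gram}=C_{\rm Gram}(d,\ell,p_-,\mathsf K)\ge1$ and $C_{\rm LP}=C_{\rm LP}(d,\beta,L,p_-,p_+,\mathsf K)$ with the following property. If $h\le1$ and $m\ge C_{\rm Gram}\Lambda$, then with probability at least $1-\delta$,*

$$\|\widehat g_n-g\|_\infty\le C_{\rm LP}(h^\beta+\omega).$$

*Proof.* Apply Lemma C.1 to the functions $\phi(u)=\mathsf K(u)u^s$, $|s|\le2\ell$, and to the three weights $p_-/p(X)$, $1$, and $Y-\eta(X)$. Take $S=p_-$ for the first weight and $S=p_+$ for the others. Let $J$ be the number of pairs, and work on the intersection of the resulting events.

Inserting the weights $p_-/p(X_i)\le1$ into $G(z)$ can only decrease it in the semidefinite order. The weighted matrix has mean $\succeq p_-\lambda_{\mathsf K}I$, and its entries deviate from their means by $O(\omega)=O(C_{\rm Gram}^{-1/2})$. For large $C_{\rm Gram}$, it follows that $G(z)\succeq\frac12p_-\lambda_{\mathsf K}I$ for all $z$. The weight $1$ gives $m^{-1}\sum_i\mathsf K(u_i)=O(1)$.

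Write the Taylor polynomial of $\eta$ at $z$, of degree $\lceil\beta\rceil-1$, as $\vartheta\cdot U((\,\cdot-z)/h)$. Then $\vartheta_0=\eta(z)$, and $\eta(X_i)-\vartheta\cdot U(u_i)=O(h^\beta)$ whenever $\mathsf K(u_i)\ne0$. Hence, uniformly in $z$,

$$G(z)(\widehat\vartheta-\vartheta)=\frac1m\sum_i\mathsf K(u_i)U(u_i)\Big\{[Y_i-\eta(X_i)]+[\eta(X_i)-\vartheta\cdot U(u_i)]\Big\}=O(\omega)+O(h^\beta).$$

Invert $G(z)$ and take the intercept. Clipping does not increase the error, because $\eta(z)\in[q,1-q]$. ∎

*Proof of Theorem 2(i).* Under (C.1), apply Proposition 1 on the event of Proposition C.2, with $\varepsilon=C_er_{n,\delta}$. ∎

For $\delta=1/n$, condition (C.1) holds for all large $n$. Since the loss is at most $\sqrt d$, this choice also gives

$$\sup_{\theta\in\Theta_{\rm val}(\beta;Q)}\mathbb E_\theta L_\rho(\widehat\rho_n,\rho_{g,K})=O(r_n).\tag{C.2}$$

## D BOTH LOWER BOUNDS FROM ONE BALL

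### D.1 The family and its class constants

Put

$$w_s=-(30-s,10,\dots,10)\quad(0\le s\le1/10),\qquad R^2=|w_0|^2+4,\qquad f_0(z)=\tfrac12(R^2-|z|^2).$$

Thus $R>31$. In Appendices D and E we translate and dilate the cube so that $\mathcal X=[-10R,10R]^d$. Returning to the unit cube divides all lengths by $20R$. It preserves Assumptions A.1–A.4 and changes their constants by fixed factors.

Let $\mathcal F$ consist of the functions $f=f_0+\varphi$ with $\varphi$ smooth and, on $\mathcal X$,

$$|\varphi|\le1,\qquad|\nabla\varphi|\le1,\qquad\|\nabla^2\varphi\|_{\rm op}\le1,\qquad\varphi\in\Sigma_d(\beta,1).\tag{D.1}$$

Every $f\in\mathcal F$ is concave on $\mathcal X$, with $\|\nabla^2f\|_{\rm op}\le2$ and $|\nabla f|\le M:=10R\sqrt d+1$. We use uniform design and the scores $g=\kappa f$, where $\kappa=1/(400dR^2)$. Then $|g|\le1/4$, and Assumption A.1 holds with common constants.

With $\mathbf 1=(1,\dots,1)$, the two query problems are:

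- *Full actions:* $K_{\rm full}$ and the strip $Q_{\rm lb}=[-2R,2R]^{d-1}\times\{-2R\}$.
- *Box:* $K_\square=[-r,r]^d$ with $r=4R$, and $Q_\square=\{x_s:0\le s\le1/10\}\cup\{2Re_1\}$, where $x_s=w_s-r\mathbf 1$.

The $x_s$ are the hard queries. The box $A_s=x_s+K_\square$ lies in the interior of $\mathcal X$ and has top corner $w_s$. Every other action set in the two problems contains $B(0,2R)$. The query $2Re_1$ serves only to place the whole boundary inside $V_{K_\square}$.

**Lemma D.1 (Regular boundary).** *Every $f\in\mathcal F$ satisfies $f\ge1$ where $|z|\le R-1$ and $f\le-1$ where $|z|\ge R+1$. The scores $\kappa f$ satisfy Assumption A.3 with $r_0=5$ and common constants, and their tubes lie in $B(0,2R)$.*

*Proof.* The sign bounds hold because $|f_0|\ge R-1/2$ in both regions. So $B=\{f=0\}$ lies in the shell $R-1<|z|<R+1$ and meets every radial segment crossing it. On $B$ we have $R-2\le|\nabla f|\le R+2$. Hence $B$ is a compact smooth hypersurface with normal $n=\nabla f/|\nabla f|$, and its tube lies in $B(0,R+6)$. The Hessian bound gives

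$$R-12\le\nabla f(b+tn(b))\cdot n(b)\le R+12\qquad(b\in B,\ |t|\le5).$$

For $b,b'\in B$, Taylor's formula gives $|n(b)\cdot(b-b')|\le|b-b'|^2/(R-2)$. If $b+tn(b)=b'+t'n(b')$ with $|t|,|t'|\le5$, then

$$|b-b'|^2=(b-b')\cdot\big(t'n(b')-tn(b)\big)\le\frac{10}{R-2}|b-b'|^2.$$

Thus $b=b'$, and then $t=t'$.

Finally, a point $z$ with $|f(z)|<1$ lies in the shell, so $\operatorname{dist}(z,B)\le2<r_0/2$. The segment from $z$ to a nearest point of $B$ is normal to $B$. Hence $z$ lies in the half-radius tube, and we may take $\gamma_0=\kappa$. ∎

On a hard box every coordinate is at most $-10$, so $\partial_if\ge9$ for every $i$. Consequently,

$$f(z')-f(z)\ge9|z'-z|\qquad\text{for }z,z'\in A_s\text{ with }z\le z'\text{ coordinatewise}.\tag{D.2}$$

The bottom corner has $f<0$ by Lemma D.1. At the top corner, $f_0(w_s)=2+30s-s^2/2\in[2,5]$, so

$$1\le f(w_s)\le6.\tag{D.3}$$

**Lemma D.2 (Class membership).** *In each of the two problems, all scores $\kappa f$ with $f\in\mathcal F$ give mechanisms in $\Theta_{\rm val}(\beta;Q)$ with common constants.*

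*Proof.* It remains to check Assumptions A.2 and A.4. Every query has $2R\le\|x\|_\infty\le5R$, so $f(x)\le-1$. Every action set contains $0$ or $w_s$, where $f\ge1$. By Lemma D.1, costs lie between $R-1$ and $5R\sqrt d+R+1<\operatorname{diam}\mathcal X$. This proves A.2.

We verify A.4 with $r_{\rm cov}=1$, $\kappa_{\rm cov}=1+M$, and $s_A=\tau=1/M$. If the action set contains $B(0,2R)$, coverage is trivial and $v_c=n(c)$ works. Now consider a hard box $A_s$.

*Coverage.* Let $b\in B$, and let $y$ be its nearest point in $A_s$. Then $|f(y)|\le M|y-b|$. Move from $y$ straight toward the top corner if $f(y)\le0$, and toward the bottom corner otherwise. The segment contains a zero $c$. By (D.2), $|c-y|\le|f(y)|/9$, so $|c-b|\le(1+M)\operatorname{dist}(b,A_s)$.

*Radial crossing.* For $c\in B\cap A_s$, let $v_c$ point toward $w_s$. The segment $[c,w_s]$ lies in $A_s$ and has length at least $1/M$ by (D.3). The coordinates of $v_c$ are nonnegative, so $n(c)\cdot v_c\ge9/M$. ∎

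### D.2 The binding face

We use the Karush–Kuhn–Tucker theorem (Boyd & Vandenberghe, 2004, Section 5.5.3). Suppose a differentiable convex objective is minimized under differentiable convex inequality constraints, all of which hold strictly at some point. Then every minimizer is a stationary point of the Lagrangian, with nonnegative multipliers that vanish on inactive constraints. As in LRD, our multipliers refer to the objective $\frac12|z-x|^2$.

**Lemma D.3 (One exchange direction).** *For every $f\in\mathcal F$ and every hard query $x_s$, the optimizer lies on the upper face $z_1=-30+s$ of $A_s$. The multiplier of this face is at least $r-2$. Deleting the face changes the optimizer and strictly lowers the minimum cost.*

*Proof.* Let $z$ be the optimizer. Since $f(z)\ge0$, (D.2) and (D.3) give $|w_s-z|<1$. In particular, $z_1\le-29$, $z_2\ge-11$, and no lower face is active. For $v=e_1-2e_2$,

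$$\nabla f(z)\cdot v\ge28-2\cdot12>0,\qquad(z-x_s)\cdot v\le r-2(r-1)=2-r<0.\tag{D.4}$$

A small step along $v$ therefore stays favorable and strictly lowers the cost. The only constraint it can violate is the upper $e_1$-face. So $z$ lies on that face, and $z$ can be strictly improved once the face is deleted.

The problem is convex, and interior points of $A_s$ near $w_s$ are strictly feasible. Hence

$$z-x_s=\lambda\nabla f(z)-\sum_i\nu_ie_i,\qquad\lambda,\nu_i\ge0,$$

where $\nu_i$ is the multiplier of the upper $e_i$-face. Taking the inner product with $v$ and using (D.4) gives

$$\nu_1=\lambda\nabla f(z)\cdot v+2\nu_2-(z-x_s)\cdot v\ge r-2.\qquad∎$$

### D.3 Testing the baseline against a mixture

**Lemma D.4 (Mixture bound).** *Let $g_0,\dots,g_N$ be scores bounded by $1/4$ in absolute value, with a common design $\mu$. Suppose that the differences $\xi_j=g_j-g_0$, $j\ge1$, satisfy*

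$$\xi_j\xi_k=0\quad(j\ne k),\qquad6\int\xi_j^2\,d\mu\le\sigma^2,\qquad e^{n\sigma^2}-1\le N/4.$$

*Let $\mathcal L$ be $L_\rho$ or $L_\Pi$, and let $T_j$ be the corresponding targets. If $\mathcal L(T_0,T_j)\ge\Delta$ for all $j\ge1$, then every estimator satisfies*

$$\max_{0\le j\le N}\mathbb E_j\mathcal L(\widehat T,T_j)\ge\Delta/4.$$

*Proof.* Put $\eta_0=1/2+g_0$, so that $\eta_0(1-\eta_0)\ge1/6$. The one-observation likelihood ratios satisfy

$$l_j(X,Y)=1+\frac{\xi_j(X)(Y-\eta_0(X))}{\eta_0(X)(1-\eta_0(X))},\qquad\mathbb E_0[l_jl_k]=1+\int\frac{\xi_j\xi_k}{\eta_0(1-\eta_0)}\,d\mu.$$

The last expression equals $1$ for $j\ne k$ and is at most $1+\sigma^2$ for $j=k$. Thus $Z=N^{-1}\sum_{j\ge1}\prod_il_j(X_i,Y_i)$ satisfies

$$\mathbb E_0(Z-1)^2\le(e^{n\sigma^2}-1)/N\le1/4.$$

It follows that $\mathbb E_0\min\{1,Z\}\ge1-\mathbb E_0|Z-1|\ge1/2$. Write $D=\mathcal L(\widehat T,T_0)$. By the triangle inequality, $\mathcal L(\widehat T,T_j)\ge(\Delta-D)_+$ for every $j\ge1$. Adding the baseline risk to the average of the other risks gives

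$$2\max_j\mathbb E_j\mathcal L(\widehat T,T_j)\ge\mathbb E_0\big[D+Z(\Delta-D)_+\big]\ge\Delta\,\mathbb E_0\min\{1,Z\}\ge\Delta/2.\qquad∎$$

### D.4 Completion of the lower bounds

*Proof of Theorem 2(ii) and (iii).* We treat both problems together.

**Step 1: the bumps.** Fix a smooth $\psi$ that vanishes outside the open unit ball and satisfies $0\le\psi\le1=\psi(0)$. Put

$$\varphi_{y,h}(z)=\alpha h^\beta\psi((z-y)/h)\qquad(y\in\mathcal X,\ 0<h\le1).$$

Derivatives of order $j\le\beta$ are $O(\alpha h^{\beta-j})$, and the top-order Hölder seminorm is $O(\alpha)$ by scaling. Since $\beta\ge2$, one fixed $\alpha\in(0,1]$ makes (D.1) hold for all $y$ and $h$.

In each problem, let the bump family consist of the baseline $\kappa f_0$ and the scores $\kappa(f_0+\varphi_{y,h})$. Lemma D.2 gives class membership. Lemma D.3 gives all the binding assertions in (iii).

**Step 2: disjoint alternatives.** In both problems, the first coordinates of the baseline optimizers cover an interval of length $1/10$. For the box, they equal $-30+s$ at the hard queries by Lemma D.3. For full actions, the optimizer is $Rx/|x|$, whose first coordinate takes every value in $[0,R/\sqrt2]$ on the strip.

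We can therefore choose $N\ge1/(20h)$ queries $x^{(j)}$ whose baseline optimizers $y_j$ are at least $2h$ apart. The bumps $\varphi_{y_j,h}$ are nonzero on disjoint sets. Put $f_j=f_0+\varphi_{y_j,h}$, and let $\rho_j$ be its cost function.

**Step 3: separation from the baseline.** We have $f_j(y_j)\ge\alpha h^\beta$ and $f_j(x^{(j)})<0$. The segment from $x^{(j)}$ to $y_j$ lies in the convex action set and contains a zero of $f_j$. Since $f_j$ is $M$-Lipschitz, this zero is at least $\alpha h^\beta/M$ from $y_j$. Hence

$$L_\rho(\rho_0,\rho_j)\ge\rho_0(x^{(j)})-\rho_j(x^{(j)})\ge\Delta:=\alpha h^\beta/M.$$

**Step 4: the bandwidth.** Let $\chi=2\beta+d$. Under the uniform design,

$$6\int(\kappa\varphi_{y_j,h})^2\,d\mu\le6\kappa^2h^{2\beta}\left(\frac{2h}{20R}\right)^d\le h^\chi=:\sigma^2.$$

Choose $h^\chi=\log n/(2\chi n)$. Then

$$e^{n\sigma^2}=n^{1/(2\chi)},\qquad N\ge\frac1{20}\left(\frac{2\chi n}{\log n}\right)^{1/\chi}.$$

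Lemma D.4 applies for all large $n$. It bounds the minimax risk below by

$$\frac\Delta4=\frac{\alpha}{4M}(2\chi)^{-\beta/\chi}\,r_n.$$

Dividing by $20R$ gives the result on the unit cube. ∎

## E OPTIMAL-ACTION RECOVERY

*Proof of Theorem 3.* Keep the coordinates of Appendix D. Take full actions, $Q_{\rm sep}=\{0\}$, $t_0=1/(20R)$, and

$$g_t(z)=-\kappa f_0(z+te_1)=-\kappa\big(f_0(z)+\varphi_t(z)\big),\qquad\varphi_t(z)=-tz_1-t^2/2.$$

The affine function $\varphi_t$ satisfies $|\varphi_t|\le11Rt$ and (D.1). Assumptions A.1 and A.3 are unaffected by changing the sign of the score and reversing its normal. Assumption A.4 holds with $v_c=n_{g_t}(c)$, because the action set contains the whole tube.

The favorable set is $\{z\in\mathcal X:|z+te_1|\ge R\}$, so the cost is $R-t$. Together with $g_t(0)\le-\kappa$ and $g_t(2Re_1)\ge\kappa$, this verifies A.2. It also gives $L_\rho(\rho_{g_t,K},\rho_{g_0,K})=t$, while $\|g_t-g_0\|_\infty\le11R\kappa t$. Uniform consistency for the cost follows from (C.2).

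At $t=0$ the optimal set is the sphere of radius $R$. For $t>0$ it is $\{(R-t)e_1\}$. Their Hausdorff distance is $2R-t\ge R$. For any $n\ge1$, take $t=t_0/\sqrt n$. Since $6(11R\kappa)^2\le1$ and $e^{t_0^2}-1\le1/4$, Lemma D.4 applies with $N=1$, $\sigma=t$, and $\Delta=R$. The maximal risk is therefore at least $R/4$.

Dividing all lengths, including the parameter $t$, by $20R$ gives the stated bound $1/80$ on the unit cube. ∎
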